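# Laplace approximation without banding in hidden Markov models with Gaussian fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Summing out the states of a hidden Markov model (HMM) makes the Hessian with respect to a latent Gaussian field dense. Current scalable implementations of the Laplace approximation therefore truncate the forward algorithm at a bandwidth $k$. We ask what it costs to omit this truncation.

We construct an explicit sparse objective function whose Laplace approximation is identical to that of the untruncated model. For fields indexed by time, its cost is linear in the number of observations $T$, however persistent the states are. For a spatial field on $l$ mesh nodes, traversed by a diffusive track, its Hessian can be assembled and factorised in $O((l+T)^{3/2})$ operations, although the track may cross itself arbitrarily often. For random-walk tracks with $l\log^2 l\lesssim T\le l^2$, no exact sparse reformulation has a cheaper factorisation, up to a constant. In this range, banding lowers the order of the factorisation cost when $k\log T\ll T/l$, and does not when $k\ge T/l$.

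**Keywords:** Markov-switching models, Laplace approximation, Bethe free energy, sparse Cholesky factorisation, nested dissection

## 1 Introduction

Gaussian fields allow HMMs to accommodate smooth trends, measurement error and spatial variation in switching behaviour. The stochastic partial differential equation (SPDE) approach gives such fields sparse precision matrices (Lindgren et al., 2011), and `(R)TMB` integrates them out by an automatic Laplace approximation (Kristensen et al., 2016). The two tools work well together as long as the joint log-likelihood has a sparse Hessian. An HMM likelihood does not, whether the states are summed out by the forward algorithm or by sequential reduction (Cahill et al., 2026).

Fischer (2026) restored sparsity with a banded forward algorithm, which conditions each block of $k$ observations on the preceding block only. The error in the log-likelihood decays geometrically in $k$, at a rate that depends on the model, so $k$ has to be tuned and checked by refitting. Fischer et al. (2026) applied the method to movement models with location error. Without banding, they measured quadratic running time and ran out of memory beyond 1,000 locations.

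Both papers treat approximation as the price of sparsity. However, a dense matrix can be the Schur complement of a larger sparse one, as is well known for rank-structured matrices (Chandrasekaran et al., 2006; Ambikasaran, 2015). This raises a question that does not appear to have been studied: *how cheap is the best exact sparse formulation, and when does banding save anything?*

In this paper, we first give an exact formulation in the form required by automatic Laplace software, namely a smooth, unconstrained sum of local terms. It uses three known ingredients: the exactness of the Bethe free energy on a chain (Wainwright and Jordan, 2008), the factorisation of its Hessian determinant (Watanabe and Fukumizu, 2011; see also Loh and Wainwright, 2013), and the odds-ratio coordinates of Plackett (1965).

We then bound its cost in space by the squared displacements of the track. The proof combines an adaptive choice of blocks with planar nested dissection (Lipton et al., 1979), after planarising a system of curves in the manner of Fox and Pach (2008). Finally, we prove a matching lower bound. The classical bound of Hoffman et al. (1973) concerns all elimination orders of a fixed grid, whereas ours accounts for the track and also allows arbitrary auxiliary variables.

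Throughout, "exact" means equal to the Laplace approximation of the untruncated model. The error of the Laplace approximation itself is unchanged.

## 2 Methods

We first fix the model and the measure of cost. The number of states $N\ge2$ is treated as a constant. All proofs are in Appendix A.1.

### 2.1 Hidden Markov models with Gaussian fields

Let $\boldsymbol\Gamma^{(t)}$ be the transition probability matrix from time $t-1$ to time $t$, and let $\boldsymbol P_t$ be the diagonal matrix of state-dependent densities at time $t$. We write $\boldsymbol\Gamma^{(1)}$ for the initial distribution, a matrix with one row. These matrices depend smoothly on latent variables $\boldsymbol x\in\mathbb R^l$, and $\boldsymbol\Gamma^{(t)}\boldsymbol P_t$ involves only the coordinates in a non-empty set $I_t$ of bounded size. We assume it can be evaluated in $O(1)$ operations, and we call the indices $1,\dots,l$ *nodes*.

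Suppressing the parameter $\boldsymbol\theta$, the joint negative log-likelihood is

$$
g(\boldsymbol x)=q(\boldsymbol x)-\log Z(\boldsymbol x),\qquad Z(\boldsymbol x)=\boldsymbol\Gamma^{(1)}\boldsymbol P_1\cdots\boldsymbol\Gamma^{(T)}\boldsymbol P_T\boldsymbol 1^\top .
$$

The smooth function $q$ is the contribution of the field and has a sparse Hessian $\boldsymbol Q$. This covers both formulations in Fischer (2026).

**Example 1** A latent HMM $x_1,\dots,x_T$ is observed with additive Gaussian process noise. Here $l=T$, the matrix $\boldsymbol Q$ is banded, and $I_t$ is $\{t\}$ or, with autoregression, $\{t-1,t\}$.

**Example 2** The transition probabilities depend on a spatial field evaluated along a track $\boldsymbol r_1,\dots,\boldsymbol r_T\in\mathbb R^2$. Here $I_t$ consists of the corners of the mesh triangle containing $\boldsymbol r_t$.

### 2.2 The Laplace approximation and its cost

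For a function $h$ on $\mathbb R^n$ and a local minimum $\hat{\boldsymbol u}$ with positive definite Hessian, put

$$
\operatorname{Lap}(h,\hat{\boldsymbol u})=h(\hat{\boldsymbol u})-\tfrac n2\log(2\pi)+\tfrac12\log|h''(\hat{\boldsymbol u})| .
$$

The target is $\operatorname{Lap}(g,\hat{\boldsymbol x})$. Both the determinant and the Newton steps towards $\hat{\boldsymbol x}$ require a factorisation of $\boldsymbol H=g''$. All costs below are per Hessian.

The graph $\mathcal G$ of a matrix joins two variables if their entry is structurally non-zero. Eliminating a vertex joins its remaining neighbours to one another. If vertex $v$ has $d_v$ remaining neighbours when it is eliminated, the operation count of sparse Cholesky factorisation in the best order is proportional to

$$
\operatorname{cost}(\mathcal G)=\min_{\text{orders}}\sum_v(1+d_v)^2 .
$$

Split the time points into $B$ blocks starting at $1=t_1<\dots<t_B$, put $t_{B+1}=T+1$, and define

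$$
\boldsymbol M_b=\prod_{t=t_b}^{t_{b+1}-1}\boldsymbol\Gamma^{(t)}\boldsymbol P_t,\qquad W_b=\bigcup_{t=t_b}^{t_{b+1}-1}I_t,\qquad W_0=\emptyset .
$$

The banded forward algorithm uses blocks of length $k$. Its graph $\mathcal G_{\rm band}$ consists of the edges of $\boldsymbol Q$ and a clique on each set $W_{b-1}\cup W_b$.

### 2.3 A lifted likelihood

We introduce the distributions of the states at the block ends as additional variables. For each block, let $\boldsymbol a_b\in\mathbb R^{N-1}$ and $\boldsymbol\mu_b=\operatorname{softmax}(\boldsymbol a_b,0)$.

For $b\ge2$, let $\boldsymbol\omega_b\in\mathbb R^{(N-1)\times(N-1)}$. Algorithm 1 converts $(\boldsymbol\mu_{b-1},\boldsymbol\mu_b,\boldsymbol\omega_b)$ into a positive table $\boldsymbol\xi_b$ with row sums $\boldsymbol\mu_{b-1}$ and column sums $\boldsymbol\mu_b$, together with a number $\sigma_b>0$. The first table has a single row: we set $\mu_0=1$, $\boldsymbol\xi_1=\boldsymbol\mu_1$ and $\sigma_1=1$.

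> **Algorithm 1** Table with given margins and log odds ratios
>
> **Require:** positive probability vectors $\boldsymbol\mu,\boldsymbol\nu$ and a real matrix $\boldsymbol\omega$
>
> 1. For $0\le i,j\le N$, set $D_{i0}=\sum_{i'>i}\mu(i')$, $D_{0j}=\sum_{j'>j}\nu(j')$ and $D_{iN}=D_{Nj}=0$. Set $\sigma=1$.
> 2. For $1\le i,j<N$ in lexicographic order, let $s=D_{i-1,j-1}$, $u=D_{i,j-1}$, $v=D_{i-1,j}$, $\psi=e^{\omega_{ij}}$ and $\chi=s+(\psi-1)(u+v)$. Set
> $$D_{ij}=d=\frac{2\psi uv}{\chi+\sqrt{\chi^2-4\psi(\psi-1)uv}},$$
> and multiply $\sigma$ by $\frac1d+\frac1{u-d}+\frac1{v-d}+\frac1{s-u-v+d}$.
> 3. **Return** $\sigma$ and the table $\xi(i,j)=D_{i-1,j-1}-D_{i,j-1}-D_{i-1,j}+D_{ij}$.

Additional variables contribute to the determinant in the Laplace approximation. We cancel this contribution with one further scalar $\zeta_b$ per block. Define

$$
\Delta_b=\frac{\prod_i\mu_{b-1}(i)\,\prod_j\mu_b(j)^2}{\sigma_b^2\prod_{i,j}\xi_b(i,j)},\qquad
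G_b=\sum_{i,j}\xi_b(i,j)\log\frac{\xi_b(i,j)}{\mu_{b-1}(i)M_b(i,j)}+\frac{\zeta_b^2}{2\Delta_b}.
$$

Collect all $\boldsymbol a_b,\boldsymbol\omega_b,\zeta_b$ in a vector $\boldsymbol z\in\mathbb R^n$. The *lifted objective* is

$$
G(\boldsymbol x,\boldsymbol z)=q(\boldsymbol x)+\sum_{b=1}^BG_b+\tfrac n2\log(2\pi). \tag{1}
$$

Each block adds at most $N^2-N+1$ variables. The term $G_b$ involves only $\boldsymbol a_{b-1},\boldsymbol a_b,\boldsymbol\omega_b,\zeta_b$ and the nodes in $W_b$. The graph $\mathcal G_{\rm lift}$ of the Hessian consists of the edges of $\boldsymbol Q$ and a clique on each of these sets of variables.

**Theorem 1 (Exactness of the lifted objective).** *Assume that all entries of all $\boldsymbol M_b$ are positive. For every $\boldsymbol x$, the function $G(\boldsymbol x,\cdot)$ has exactly one stationary point $\boldsymbol z^*(\boldsymbol x)$, which is its global minimum. At this point $G''_{zz}$ is positive definite and*

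$$
G=g+\tfrac n2\log(2\pi),\qquad |G''_{zz}|=1,\qquad G''_{xx}-G''_{xz}(G''_{zz})^{-1}G''_{zx}=\boldsymbol H. \tag{2}
$$

*The map $\boldsymbol x\mapsto(\boldsymbol x,\boldsymbol z^*(\boldsymbol x))$ is a bijection between the local minima of $g$ and those of $G$. At every non-degenerate local minimum,*

$$
\operatorname{Lap}\bigl(G,(\hat{\boldsymbol x},\boldsymbol z^*(\hat{\boldsymbol x}))\bigr)=\operatorname{Lap}(g,\hat{\boldsymbol x}).
$$

No rate of forgetting enters. The choice of blocks affects the cost but not the result.

### 2.4 Comparison with the banded forward algorithm

In Example 1, take blocks of bounded length and order all variables by time. Then $G''$ has bounded bandwidth, so it is assembled and factorised in $O(T)$ operations. The next result gives a comparison that holds on any mesh and in any dimension.

**Theorem 2 (Lifting versus banding).** *Let $T=Bk$ and use blocks of length $k$ for both methods. Suppose that one node can be chosen from each $I_t$ so that no node is chosen more than $\Lambda$ times. Then*

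$$
\operatorname{cost}(\mathcal G_{\rm lift})\le\bigl(1+N^2\lceil\Lambda/k\rceil\bigr)^3\operatorname{cost}(\mathcal G_{\rm band}).
$$

Banding can therefore save more than a constant factor only if some nodes are visited far more than $k$ times. This can happen in Example 2, to which we now turn.

### 2.5 Adaptive blocks for spatial fields

We measure distance in units of the mesh spacing.

**Assumption 1 (Mesh).** There is a constant $c_0$ such that every unit square contains at most $c_0$ nodes, $Q_{ij}=0$ for nodes more than $c_0$ apart, and the nodes in $I_t$ lie within distance $c_0$ of $\boldsymbol r_t$.

Short blocks create many auxiliary variables, while long blocks join distant nodes. Algorithm 2 balances the two by lengthening the blocks in heavily used regions. For $w\in\{1,2,4,\dots\}$, let $\square(\boldsymbol r,w)$ be the square containing $\boldsymbol r$ in the standard tiling of the plane by squares of side $w$.

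> **Algorithm 2** Adaptive blocks
>
> 1. Give every square a counter equal to $0$. Set $b=1$, $t_1=1$ and $w=1$.
> 2. For $t=2,\dots,T$:
>    - While $\|\boldsymbol r_t-\boldsymbol r_{t_b}\|>w$, double $w$.
>    - If the counter of $\square(\boldsymbol r_{t_b},w)$ is below $w^2$, increase it by one and set $b\leftarrow b+1$, $t_b\leftarrow t$, $w\leftarrow1$.
> 3. **Return** the blocks and $V=\sum_{b<B}\|\boldsymbol r_{t_{b+1}}-\boldsymbol r_{t_b}\|^2$.

So that Theorem 1 applies to blocks of any length, we take each $\boldsymbol\Gamma^{(t)}\boldsymbol P_t$ to be positive here.

**Theorem 3 (Cost for an arbitrary track).** *Under Assumption 1, the blocks of Algorithm 2 satisfy*

$$
\operatorname{cost}(\mathcal G_{\rm lift})\le C(l+V)^{3/2},
$$

*where $C$ depends only on $N$ and $c_0$. The Hessian $G''$ can be assembled in $O(l+T\sqrt{l+V})$ operations.*

The theorem places no restriction on step lengths, self-crossings or the number of visits to a node. Moreover, Algorithm 2 never looks ahead, which makes $V$ easy to bound for random tracks.

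**Corollary 1 (Diffusive tracks).** *Suppose the track is adapted to a filtration, has diameter at most a fixed number $d_0$, and satisfies*

$$
\|\boldsymbol r_t-\boldsymbol r_s\|\le\|\boldsymbol R_t-\boldsymbol R_s\|+U_t-U_s\qquad(s<t)
$$

*for a square-integrable martingale $\boldsymbol R$ and a non-decreasing process $U$. Then*

$$
\mathbb EV\le4\,\mathbb E\|\boldsymbol R_T-\boldsymbol R_1\|^2+2d_0\,\mathbb E(U_T-U_1).
$$

*If $U$ is constant, no bound on the diameter is needed. If the right-hand side is $O(T)$ and Assumption 1 holds, assembly and factorisation take $O_P((l+T)^{3/2})$ operations.*

This covers walks with uniform directions and state-dependent step lengths of finite variance, whatever field drives the switching. It also covers reflection in a rectangle, and a drift of order $1/d_0$ per step.

### 2.6 When banding pays

Call a symmetric matrix $\boldsymbol J$, indexed by the nodes and any number of further variables $\boldsymbol z$, an *extension* of $\boldsymbol H$ if $\boldsymbol J_{zz}$ is invertible and

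$$
\boldsymbol H=\boldsymbol J_{xx}-\boldsymbol J_{xz}\boldsymbol J_{zz}^{-1}\boldsymbol J_{zx}.
$$

Its cost is the cost of its graph. By (2), $G''$ at $(\boldsymbol x,\boldsymbol z^*(\boldsymbol x))$ is one extension. We bound all extensions from below, including those tailored to the data, in a lattice version of Example 2.

**Assumption 2 (Model).** The nodes form the grid $\{1,\dots,L\}^2$, where $L\ge4$ is a power of two and $l=L^2$. The track lies on the nodes, $I_t=\{\boldsymbol r_t\}$, and $Q_{ij}\ne0$ for nearest neighbours. There are two states, with

$$
\operatorname{logit}\gamma_{21}^{(t)}=\eta_t+x_{\boldsymbol r_t}.
$$

The numbers $\eta_t$, the probabilities $\gamma_{12}^{(t)}\in(0,1)$ and the positive initial distribution are fixed. The densities $f_1,f_2$ are positive and do not depend on $\boldsymbol x$. Given the track, the ratios $f_2(y_t)/f_1(y_t)$ have a joint density.

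**Assumption 3 (Track).** There are constants $c_1,c_2>0$ such that, for all $t,n\ge1$ and all nodes $\boldsymbol v$, the probability $\Pr(\boldsymbol r_{t+n}=\boldsymbol v\mid\boldsymbol r_1,\dots,\boldsymbol r_t)$ is at most $c_2(1/n+1/l)$, and is at least $c_1/n$ when $\|\boldsymbol v-\boldsymbol r_t\|^2\le2n$.

An example is the *reflected walk*, obtained by folding into the grid a walk with independent steps uniform on $\{-1,0,1\}^2$.

**Theorem 4 (Optimality).** *Let Assumptions 1–3 hold. Evaluate $\boldsymbol H$ at any fixed $\boldsymbol x^0$ with $\gamma_{12}^{(t)}+\operatorname{logit}^{-1}(\eta_t+x_i^0)\ne1$ for all $t,i$. There are $c,C>0$, depending only on $c_0,c_1,c_2$, with the following properties.*

*(i) Almost surely, every extension of $\boldsymbol H$ costs at least $c\,l^{3/2}$.*

*(ii) If $T\ge Cl\log^2l$, then with probability at least $1-C/l$ every extension of $\boldsymbol H$ costs at least $c\min(T,l^2)^{3/2}$.*

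*(iii) If $T\ge Cl\log^2l$ and $k\ge4$, then with probability at least $1-C/l$,*

$$
\operatorname{cost}(\mathcal G_{\rm band})\ge c\min(kl,T,l^2)^{3/2}.
$$

*For the reflected walk, $\operatorname{cost}(\mathcal G_{\rm band})\le C(kl\log T)^{3/2}$ also holds with this probability.*

Consider the reflected walk with $Cl\log^2l\le T\le l^2$. The best exact cost has order $T^{3/2}$, and the lifted objective attains it. Banding has lower order if $k\log T=o(T/l)$, and does not if $k\ge T/l$. Thus, up to a logarithm, **exactness costs as much as a bandwidth equal to the number of observations per mesh node.**

For $T>l^2$, dense factorisation of $\boldsymbol H$ is already optimal in order. For $T<Cl\log^2l$, part (i) matches Corollary 1 within a factor $O(\log^3l)$, and within a constant if $T=O(l)$.

### 2.7 Practical implementation

The function (1) uses only elementary operations, so it can be supplied to `(R)TMB` with both $\boldsymbol x$ and $\boldsymbol z$ declared as random effects. Theorem 1 holds for every $\boldsymbol\theta$ at which the blocks are positive, so derivatives in $\boldsymbol\theta$ are reproduced as well. The $\boldsymbol x$-block of $(G'')^{-1}$ at the mode equals $\boldsymbol H^{-1}$.

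At $\boldsymbol z^*(\boldsymbol x)$, the tables $\boldsymbol\xi_b$ are the smoothed distributions of consecutive block-end states, which one forward–backward pass provides. If $\boldsymbol z$ is reset to this value before each Newton step, then (2) shows that the step in $\boldsymbol x$ is exactly the Newton step for $g$.

## 3 Case studies

We apply the results to the dimensions of the two analyses in Fischer (2026). We have not refitted the data, so the comparisons concern sparsity and not measured running times.

### 3.1 Stellar flares

The flare model has three states, $T=19{,}259$ and $I_t=\{t-1,t\}$. Its transition matrix has zero entries but a positive square, so Theorem 1 applies to blocks of length at least three.

At the published bandwidth $k=20$, each term of the banded likelihood couples 41 variables. With the same blocks, each lifted term couples at most $21+9=30$ variables, and each block adds at most seven unknowns. The truncation error is zero. The linear-time conclusion also applies to discrete-time correlated random walks with location error (Fischer et al., 2026), in which $I_t$ covers three consecutive locations.

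### 3.2 Lion movement

The lion model has $T=53{,}453$ and $l=2516$, so $T/l\approx21$, while the published bandwidth is $k=15$. The analysis thus lies near the predicted crossover. This comparison is only indicative, since real tracks need not satisfy Assumption 3 and constants matter at this size. Theorem 3 needs no movement model, and $V$ can be computed from the track before any model is fitted.

## 4 Discussion

A dense HMM Hessian does not force an approximation of the likelihood. In time, an exact sparse formulation is available at linear cost. In space, its cost is governed by how much the track moves, and for random walks banding retains an advantage only when the mesh is heavily revisited.

The results have three limitations. The lower bounds concern sparse elimination and say nothing about iterative or randomised methods. Chains with permanently forbidden transitions, such as those with absorbing states, are not covered by the coordinates of Algorithm 1. Finally, our counts assume exact arithmetic. Nearly certain states make some $\Delta_b$ very small, so an implementation will need careful scaling, and a numerical comparison is the natural next step.

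## A Appendix

### A.1 Proofs

#### Notation

The constants $c,C$ may change from line to line. A *minor* of a graph is obtained by deleting vertices or edges and contracting edges. The *$r$-fold blow-up* replaces each vertex by a clique of $r$ copies and joins all copies of adjacent vertices. A set $A$ of nodes is *balanced* if $A$ and $A^c$ both have at least $l/3$ elements.

#### Exactness

**Lemma 1 (Coordinates for tables).** *Algorithm 1 is a diffeomorphism from the matrices $\boldsymbol\omega$ onto the positive tables with margins $\boldsymbol\mu,\boldsymbol\nu$. The map and its inverse are jointly smooth in the margins, and the map $(D_{ij})_{1\le i,j<N}\mapsto\boldsymbol\omega$ has Jacobian determinant $\sigma$.*

*Proof.* Suppose $0<u,v<s$ at step $(i,j)$. On the non-empty interval $\max(0,u+v-s)<d<\min(u,v)$, the function

$$
d\mapsto\log\frac{d\,(s-u-v+d)}{(u-d)(v-d)}
$$

increases from $-\infty$ to $\infty$. Its derivative is the factor by which $\sigma$ is multiplied. Equating it to $\omega_{ij}$ gives $(\psi-1)d^2-\chi d+\psi uv=0$, and Algorithm 1 returns the root in this interval.

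The condition $0<u<s$ follows from step $(i,j-1)$, or from positivity of $\boldsymbol\mu$ if $j=1$. Likewise, $0<v<s$ follows from step $(i-1,j)$ or from positivity of $\boldsymbol\nu$. Every entry of $\boldsymbol\xi$ equals one of $d$, $u-d$, $v-d$, $s-u-v+d$ at some step, so it is positive. The margins are correct by telescoping.

Conversely, the sums $D_{ij}=\sum_{i'>i,\,j'>j}\xi(i',j')$ of a positive table lie in the stated intervals and determine $\boldsymbol\omega$ smoothly. The Jacobian is triangular in lexicographic order. ∎

*Proof of Theorem 1.* Put $\pi_b(i,j)=\xi_b(i,j)/\mu_{b-1}(i)$. By Lemma 1, $(\boldsymbol a,\boldsymbol\omega)\mapsto\boldsymbol\pi$ is a diffeomorphism onto the sequences of positive stochastic matrices, the first of which has one row. The Markov chain with these transition matrices has marginals $\boldsymbol\mu_b$ and pair marginals $\boldsymbol\xi_b$.

Let $\boldsymbol\beta_B=\boldsymbol1^\top$ and $\boldsymbol\beta_{b-1}=\boldsymbol M_b\boldsymbol\beta_b$, so that $\beta_0=Z$. The matrices $\pi_b^*(i,j)=M_b(i,j)\beta_b(j)/\beta_{b-1}(i)$ are positive and stochastic. Let $F$ be $\sum_bG_b$ without the terms in $\zeta_b$. Substituting for $M_b$, the terms in $\log\beta_b$ telescope and leave

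$$
F=-\log Z+\sum_{b,i}\mu_{b-1}(i)\operatorname{KL}\bigl(\pi_b(i,\cdot)\,\|\,\pi_b^*(i,\cdot)\bigr), \tag{3}
$$

where KL is the Kullback–Leibler divergence. Hence $G(\boldsymbol x,\cdot)$ is minimised at $\boldsymbol\pi=\boldsymbol\pi^*$, $\boldsymbol\zeta=\boldsymbol0$, with the value given in (2). This point $\boldsymbol z^*$ is smooth in $\boldsymbol x$.

At any stationary point, differentiation in $\zeta_b$ gives $\boldsymbol\zeta=\boldsymbol0$, so $F$ is stationary too. The matrix $\boldsymbol\pi_B$ enters only the terms of (3) with $b=B$, which are strictly convex in it. Thus $\boldsymbol\pi_B=\boldsymbol\pi_B^*$. These terms then vanish for all values of the earlier matrices, and backward induction gives $\boldsymbol\pi=\boldsymbol\pi^*$.

We compute the Hessian of $F$ at $\boldsymbol\pi^*$, first in the coordinates $\pi_b(i,j)$, $j<N$. Each divergence in (3) vanishes there together with its gradient, so derivatives of $\boldsymbol\mu_{b-1}$ do not contribute. The Hessian is block diagonal, with positive definite blocks

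$$
\mu_{b-1}(i)\Bigl[\operatorname{diag}\bigl(1/\pi_b(i,j)\bigr)_{j<N}+\boldsymbol1^\top\boldsymbol1/\pi_b(i,N)\Bigr].
$$

Such a block has determinant

$$
\frac{\mu_{b-1}(i)^{N-1}}{\prod_j\pi_b(i,j)}=\frac{\mu_{b-1}(i)^{2N-1}}{\prod_j\xi_b(i,j)}. \tag{4}
$$

The Jacobian of $(\boldsymbol a,\boldsymbol\omega)\mapsto\boldsymbol\pi$ is block triangular in $b$. For fixed $\boldsymbol\mu_{b-1}$, its $b$th diagonal block comes from three successive maps.

- The map from $(\boldsymbol a_b,\boldsymbol\omega_b)$ to $\bigl((\mu_b(j))_{j<N},(D_{ij})_{1\le i,j<N}\bigr)$ has determinant $\prod_{j=1}^N\mu_b(j)/\sigma_b$.
- The map from these coordinates to $(\xi_b(i,j))_{j<N}$ is affine. Its matrix and the inverse matrix have integer entries, so its determinant is $\pm1$.
- Division by the row sums has determinant $\prod_i\mu_{b-1}(i)^{-(N-1)}$.

At a stationary point, a change of coordinates multiplies the Hessian determinant by the squared Jacobian. Together with (4), this gives the determinant $\prod_b\Delta_b$ in the coordinates $(\boldsymbol a,\boldsymbol\omega)$. At $\boldsymbol\zeta=\boldsymbol0$, the remaining terms of $G$ contribute only the diagonal block $\operatorname{diag}(1/\Delta_b)$. Thus $G''_{zz}$ is positive definite with determinant one.

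Differentiating $G'_z(\boldsymbol x,\boldsymbol z^*(\boldsymbol x))=\boldsymbol0$ and $G'_x(\boldsymbol x,\boldsymbol z^*(\boldsymbol x))=g'(\boldsymbol x)$ yields the last identity in (2). It follows that $|G''|=|\boldsymbol H|$, and that $G''$ is positive definite exactly when $\boldsymbol H$ is. Local minima correspond because $\boldsymbol z^*$ is continuous and is both the global minimum and the only stationary point in $\boldsymbol z$. Finally, the constant in (1) cancels the effect of the $n$ additional dimensions in $\operatorname{Lap}$. ∎

#### Upper bounds

**Lemma 2 (Properties of the cost).**

*(a) Passing to a minor does not increase the cost.*

*(b) An $r$-fold blow-up multiplies the cost by at most $r^3$.*

*(c) A planar graph with $n$ vertices has cost $O(n^{3/2})$.*

*Proof.* Elimination produces a chordal supergraph, and every chordal graph can be eliminated without adding edges. Since $(1+d)^2=1+3d+2\binom d2$, the cost is the minimum of

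$$
\#\text{vertices}+3\,\#\text{edges}+2\,\#\text{triangles}
$$

over chordal supergraphs. Deletions cannot increase this minimum. Contracting an edge of a chordal graph preserves chordality and does not increase the numbers of vertices and edges. Every triangle after the contraction is the image of a triangle, since otherwise it would come from a chordless four-cycle. This proves (a).

For (b), eliminate the copies of each vertex consecutively. Part (c) is the nested dissection theorem of Lipton et al. (1979). ∎

*Proof of Theorem 2.* Any $j$ blocks contain $jk$ time points, so their sets $W_b$ cover at least $jk/\Lambda$ nodes. By Hall's marriage theorem, we can assign to each block $b$ a node in $W_b$, using no node more than $\lceil\Lambda/k\rceil$ times. Regard the coordinates of $\boldsymbol a_b,\boldsymbol\omega_b,\zeta_b$ as copies of that node.

Every variable in $G_b$ is then a copy of a node in the clique $W_{b-1}\cup W_b$. Hence $\mathcal G_{\rm lift}$ is a subgraph of the $(1+N^2\lceil\Lambda/k\rceil)$-fold blow-up of $\mathcal G_{\rm band}$, and Lemma 2 applies. ∎

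For the spatial bound, fix $\varrho=2c_0+3$. A *cross* of scale $w\in\{1,2,4,\dots\}$ consists of a horizontal and a vertical segment of length $2\varrho w$ with a common centre. Crosses of scales $w,w'$ are *close* if their centres are less than $\varrho\min(w,w')$ apart.

**Lemma 3 (Planarisation by crosses).** *Give each vertex of $\mathcal G$ either one cross or two close crosses, so that adjacent vertices own a pair of close crosses. Suppose that every square of side $w$ contains $O(w^2)$ centres of crosses of scale $w$. Then*

$$
\operatorname{cost}(\mathcal G)\le C\Bigl(\sum_{\text{crosses}}w^2\Bigr)^{3/2}.
$$

*Proof.* Perturb the centres slightly so that no two segments are collinear. Close crosses remain close and therefore intersect.

If a cross of scale $w$ meets one of scale $w'\le w$, the centre of the latter lies within $\varrho w'$ of the former. This region is covered by $O(w/w')$ squares of side $w'$, so it contains $O(ww')$ such centres. Summing over the powers of two $w'\le w$ gives $O(w^2)$. Hence the number $X$ of intersection points of segments, including the centres, is $O(\sum w^2)$.

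Joining consecutive intersection points along each segment gives a planar graph with $X$ vertices. In its two-fold blow-up, assign one copy of each point to each of the two segments through it. The copies assigned to the segments of a vertex of $\mathcal G$ form a connected set. These sets are disjoint, and those of adjacent vertices are joined by an edge. So $\mathcal G$ is a minor of the blow-up, and Lemma 2 applies. ∎

*Proof of Theorem 3.* Write $\boldsymbol p_b=\boldsymbol r_{t_b}$, and call a square of side $w$ *full* once its counter equals $w^2$.

*Scales of the blocks.* For $b<B$, let $w_b$ be the side of the square whose counter is increased at time $t_{b+1}$. Then $\|\boldsymbol p_{b+1}-\boldsymbol p_b\|\le w_b$. If $w_b>1$, the value $w_b$ was first reached at time $t_{b+1}$, since otherwise the block would have ended earlier. In that case $\|\boldsymbol p_{b+1}-\boldsymbol p_b\|>w_b/2$. The track meets $O(l)$ unit squares, so $O(l)$ blocks have $w_b=1$.

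A full square of side $w$ accounts for $w^2$ blocks with $w_b=w$. Therefore

$$
\sum_{\text{full squares}}w^4\le\sum_{b<B}w_b^2\le Cl+4V. \tag{5}
$$

Let $w_b'=1$ if block $b$ has a single time point. Otherwise, let $w_b'$ be the value of $w$ at its last time point, in which case $\square(\boldsymbol p_b,w_b')$ is full. All locations of the block lie within $w_b'$ of $\boldsymbol p_b$, and $w_b'\le w_b$ for $b<B$. For the last block put $w_B=w_B'$ and $\boldsymbol p_{B+1}=\boldsymbol p_B$. By (5), $w_b'^{\,4}\le C(l+V)$ for all $b$.

*Scales of the nodes.* Let $w(i)=\max\{w_b':i\in W_b\}$, with $w(i)=1$ if the set is empty. If $w(i)=w>1$, then node $i$ lies within $w+c_0$ of a full square of side $w$. There are $O(w^2)$ such nodes per full square, so (5) gives $\sum_iw(i)^2\le C(l+V)$.

*A reduced graph.* Let $\mathcal R$ have the nodes and the blocks as vertices. It has the edges of $\boldsymbol Q$, a clique on each $W_b\cup\{b\}$, and edges between consecutive blocks. In its $N^2$-fold blow-up, label the copies of $b$ by the at most $N^2$ coordinates of $\boldsymbol a_{b-1},\boldsymbol a_b,\boldsymbol\omega_b,\zeta_b$. Contracting the edges between equally labelled copies shows that $\mathcal G_{\rm lift}$ is a minor. Thus $\operatorname{cost}(\mathcal G_{\rm lift})\le N^6\operatorname{cost}(\mathcal R)$.

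*The crosses.* Give node $i$ a cross of scale $w(i)$ centred at the node. Give block $b$ two crosses of scale $w_b$, centred at $\boldsymbol p_b$ and $\boldsymbol p_{b+1}$. These two are close. The edges of $\mathcal R$ are represented as follows.

- Consecutive blocks own crosses with a common centre.
- Nodes joined in $\boldsymbol Q$ are at most $c_0$ apart.
- The point $\boldsymbol p_b$ and the nodes in $W_b$ are at most $2(w_b'+c_0)<\varrho w_b'$ apart, and their crosses have scale at least $w_b'$.

The density condition of Lemma 3 holds for the nodes by Assumption 1. It holds for the blocks because each tiling square of side $w$ contains at most $w^2+1$ points $\boldsymbol p_b$ with $w_b=w$, and $\boldsymbol p_{b+1}$ lies within $w_b$ of $\boldsymbol p_b$. The squared scales sum to $O(l+V)$, so Lemma 3 gives the bound on the cost.

*Assembly.* The term $G_b$ has $O(w_b'^{\,2})=O(\sqrt{l+V})$ arguments and takes $O(t_{b+1}-t_b)$ operations to evaluate. Automatic differentiation computes each column of its Hessian at a constant multiple of that cost (Griewank and Walther, 2008). Summing over $b$ and adding the $O(l)$ entries of $\boldsymbol Q$ completes the proof. ∎

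*Proof of Corollary 1.* The distance $\|\boldsymbol r_t-\boldsymbol r_s\|$ is at most $d_0$. It is also at most $2\|\boldsymbol R_t-\boldsymbol R_s\|$ or at most $2(U_t-U_s)$. Hence

$$
\|\boldsymbol r_t-\boldsymbol r_s\|^2\le4\|\boldsymbol R_t-\boldsymbol R_s\|^2+2d_0(U_t-U_s).
$$

The block starts, continued by the constant value $T$, are bounded stopping times. The increments of $\boldsymbol R$ between them are therefore orthogonal. Summing and taking expectations bounds $\mathbb EV$. The last claim follows from Markov's inequality and Theorem 3. ∎

#### Lower bounds

The proof has three parts. A cheap extension forces some balanced off-diagonal block of $\boldsymbol H$ to have low rank. Disjoint stretches of track between $A$ and $A^c$ force high rank. Finally, a random walk provides many such stretches for all balanced sets $A$ at once. The first part adapts the standard comparison between separators and ranks of cuts (cf. Oum, 2008).

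**Lemma 4 (Cheap graphs have small cuts).** *Let $\mathcal G$ contain the nodes among its vertices, and put $\kappa=(3\operatorname{cost}(\mathcal G))^{1/3}$. Its vertices can be split into two classes, inducing a balanced partition $A,A^c$ of the nodes, so that a set of at most $\kappa$ vertices meets all edges between the classes. If $\mathcal G$ is the graph of an extension of $\boldsymbol H$, then $\operatorname{rank}\boldsymbol H_{A,A^c}\le2\kappa$.*

*Proof.* A clique of size $j$ in an optimal chordal supergraph contributes at least $1^2+\dots+j^2\ge j^3/3$ to the cost, so $j\le\kappa$. A weighted centroid of a clique tree gives a clique $K$ such that every component of $\mathcal G-K$ contains at most $l/2$ nodes.

Treat these components and the single vertices of $K$ as units. If some unit contains at least $l/3$ nodes, take it as the first class. Otherwise add units until their total first reaches $l/3$. The resulting partition is balanced, and every edge between the classes meets $K$.

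Given an extension $\boldsymbol J$, obtain $\boldsymbol J^0$ by setting the entries between the classes to zero. Then $\boldsymbol J-\boldsymbol J^0$ is supported on the rows and columns in $K$, so its rank is at most $2\kappa$. If $\boldsymbol J^0_{zz}$ is invertible, the Schur complement $\boldsymbol H^0$ of $\boldsymbol J^0$ satisfies $\boldsymbol H^0_{A,A^c}=\boldsymbol0$ and

$$
\boldsymbol H-\boldsymbol H^0=\begin{pmatrix}\boldsymbol I&-\boldsymbol J_{xz}\boldsymbol J_{zz}^{-1}\end{pmatrix}(\boldsymbol J-\boldsymbol J^0)\begin{pmatrix}\boldsymbol I\\-(\boldsymbol J^0_{zz})^{-1}\boldsymbol J^0_{zx}\end{pmatrix}.
$$

This gives the rank bound. If $\boldsymbol J^0_{zz}$ is singular, apply the argument to $\boldsymbol J+\epsilon\boldsymbol I$ and let $\epsilon\to0$. ∎

Given the track, we have

$$
\boldsymbol H=\boldsymbol Q-Z''/Z+Z'Z'^\top/Z^2 .
$$

Each subdeterminant of $\boldsymbol H$ is thus a rational function of the $2T$ diagonal entries of the matrices $\boldsymbol P_t$. It is unchanged when a matrix $\boldsymbol P_t$ is rescaled, so it is a rational function of the likelihood ratios. By Assumption 2, it is almost surely non-zero as soon as it is non-zero for one real choice of the entries with $Z\neq0$. That choice may include negative numbers.

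**Lemma 5 (Stretches of track force rank).** *Let $2\le s_1<s_1'<\dots<s_n<s_n'\le T$ have consecutive differences at least two. Suppose the track occupies $2n$ distinct nodes at these times. Then the submatrix of $\boldsymbol H$ with rows $\boldsymbol r_{s_j}$ and columns $\boldsymbol r_{s_j'}$ is almost surely invertible.*

*Proof.* Write $\gamma_t=\gamma_{21}^{(t)}(\boldsymbol x)$ and $\bar\gamma_t=\gamma_{21}^{(t)}(\boldsymbol x^0)$. For each pair $(s,s')=(s_j,s_j')$, choose

$$
\boldsymbol P_{s-1}=\operatorname{diag}(0,1),\quad
\boldsymbol P_s=\operatorname{diag}\Bigl(\frac{1+\epsilon}{\bar\gamma_s},\frac{-1}{1-\bar\gamma_s}\Bigr),\quad
\boldsymbol P_{s'-1}=\operatorname{diag}\Bigl(\frac1{\gamma_{11}^{(s')}},\frac1{\bar\gamma_{s'}}\Bigr),
$$

and $\boldsymbol P_t=\boldsymbol I$ for $s<t<s'-1$. At all other times, including each $s'$, choose $\boldsymbol P_t=\operatorname{diag}(1,0)$.

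Outside the stretches, the state sequence is then determined and every transition starts in state 1. Hence $Z$ is a positive constant, free of $\boldsymbol x$, times $\prod_jZ_j$, where

$$
Z_j=\Bigl((1+\epsilon)\frac{\gamma_s}{\bar\gamma_s},\,-\frac{1-\gamma_s}{1-\bar\gamma_s}\Bigr)\,\boldsymbol\Gamma^{(s+1)}\cdots\boldsymbol\Gamma^{(s'-1)}\,\Bigl(1,\frac{\gamma_{s'}}{\bar\gamma_{s'}}\Bigr)^\top .
$$

At $\boldsymbol x^0$ the last vector is $\boldsymbol1^\top$. Since $\boldsymbol\Gamma^{(t)}\boldsymbol1^\top=\boldsymbol1^\top$ for all $\boldsymbol x$, we get $Z_j(\boldsymbol x^0)=\epsilon$, and derivatives of the middle matrices do not contribute to $Z_j'(\boldsymbol x^0)$. Moreover, $(1,-1)\boldsymbol\Gamma^{(t)}=|\boldsymbol\Gamma^{(t)}|\,(1,-1)$. With $\boldsymbol e_i$ denoting the unit vectors, it follows that as $\epsilon\to0$,

$$
Z_j'(\boldsymbol x^0)\to\boldsymbol v_j=\boldsymbol e_{\boldsymbol r_s}-(1-\bar\gamma_{s'})\prod_{s<t<s'}|\boldsymbol\Gamma^{(t)}|\;\boldsymbol e_{\boldsymbol r_{s'}} .
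$$

The second coefficient is non-zero by the choice of $\boldsymbol x^0$. Now

$$
\epsilon^2\boldsymbol H=\epsilon^2\boldsymbol Q+\sum_j\bigl(Z_j'Z_j'^\top-\epsilon Z_j''\bigr)\longrightarrow\sum_j\boldsymbol v_j\boldsymbol v_j^\top .
$$

The relevant submatrix of the limit is diagonal and invertible. Its determinant is therefore non-zero for small $\epsilon\ne0$. ∎

For a power of two $w\le L/4$, tile the grid by cells of $w\times w$ nodes. A *domino* is the union of two cells sharing a side.

**Lemma 6 (Mixed dominoes).** *For every balanced $A$, there are at least $L/(5w)$ disjoint dominoes that each contain at least $w^2/6$ nodes of $A$ and at least $w^2/6$ nodes of $A^c$.*

*Proof.* Say that a cell has type $A$ if it contains at least $w^2/6$ nodes of $A$, and define type $A^c$ likewise. Every cell has at least one type. The fraction $f$ of cells of a given type satisfies $f+(1-f)/6\ge1/3$, so $f\ge1/5$.

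A row or column of cells in which both types occur contains a domino as required. If both occur in every row, we are done. Otherwise some row consists entirely of cells of one type, say $A$. Then both types occur in every column containing a cell of type $A^c$, and there are at least $L/(5w)$ such columns. ∎

**Lemma 7 (The walk links every balanced partition).** *Let $m=T/l$. There are $\varepsilon,C>0$ such that the following holds with probability at least $1-C/l$, provided $m\ge C\log^2l$ and $w^2\le\varepsilon m$. For every balanced $A$, there are at least $Lw/60$ pairs of times as in Lemma 5, with $\boldsymbol r_{s_j}\in A$, $\boldsymbol r_{s_j'}\in A^c$ and $s_j'-s_j=4w^2$.*

*Proof.* Put $h=4w^2$. For $j\ge1$ with $(2j+2)h\le T$, let *slot* $j$ consist of the times $o_j=2jh$, $s_j=o_j+h$ and $s_j'=o_{j+1}$. Call the slot a *trial* for a domino $\mathcal D$ if $\boldsymbol r_{o_j}\in\mathcal D$.

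*Every domino has many trials.* Let $E=\lfloor m/2\rfloor-1$. For $e=1,\dots,E$, let $X_e$ count the trials for $\mathcal D$ with $2el<o_j\le(2e+1)l$. There are $l/(8w^2)$ slots in this range. Write $\mathbb E_e$ for expectation given the track up to time $(2e-1)l$, which determines $X_1,\dots,X_{e-1}$.

The time from $(2e-1)l$ to each $o_j$ in the range lies in $(l,2l]$, and $\mathcal D$ has $2w^2$ nodes. Assumption 3 gives $c_1/8\le\mathbb E_eX_e\le c_2/2$ and

$$
\mathbb E_eX_e^2\le\mathbb E_eX_e\Bigl(1+4w^2c_2\sum_{i=1}^{l/(8w^2)}\Bigl(\frac1{8w^2i}+\frac1l\Bigr)\Bigr)\le C\log l .
$$

Take $\lambda=c/\log l$ with $c$ small. The inequality $\exp(-y)\le1-y+y^2/2$ for $y\ge0$ yields $\mathbb E_e\exp(-\lambda X_e)\le\exp(-\lambda c_1/10)$. Iterating and applying Markov's inequality,

$$
\Pr\Bigl(\sum_eX_e\le c_1E/20\Bigr)\le\exp(-\lambda c_1E/20)\le l^{-3}
$$

when $m\ge C\log^2l$. There are at most $2l$ dominoes. So, with probability at least $1-2l^{-2}$, each has at least $n_0=c_1m/80$ trials.

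*Large subsets of a domino are linked.* Fix $\mathcal D$ and subsets $A_1,A_2\subset\mathcal D$, each with at least $w^2/12$ nodes. A trial *succeeds* if $\boldsymbol r_{s_j}\in A_1$ and $\boldsymbol r_{s_j'}\in A_2$. Squared distances within $\mathcal D$ are at most $5w^2\le2h$. Given the past up to $o_j$, a trial therefore succeeds with probability at least $p=(c_1/48)^2$.

The outcome is known by time $o_{j+1}$. Hence the probability of at least $n_0$ trials without a success is at most $\exp(-pn_0)$. There are at most $2l\cdot4^{2w^2}$ choices of $(\mathcal D,A_1,A_2)$. For $\varepsilon$ small and $C$ large, the union bound is at most $2l\exp(-pn_0/2)\le1/l$. Outside the two exceptional events, every choice has a success.

*Selecting the pairs.* Let $A$ be balanced and take a domino from Lemma 6. Select slots one at a time, each linking an unused node of $A$ to an unused node of $A^c$ in this domino. While fewer than $w^2/12$ slots have been selected, at least $w^2/12$ unused nodes of each kind remain, so the selection can continue.

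The dominoes are disjoint, so we obtain at least $Lw/60$ slots with distinct end nodes. Their times $s_j,s_j'$ are spaced at least $h\ge4$ apart. ∎

*Proof of Theorem 4.* There are finitely many tracks and subdeterminants, so the almost sure statements above hold simultaneously.

(i) Let $A$ be balanced. Lemma 6 with $w=1$ gives at least $L/5$ disjoint pairs of neighbours in $A\times A^c$. We can keep at least $cL$ of these pairs at mutual distance greater than $c_0$. The corresponding submatrix of $\boldsymbol Q$ is diagonal and invertible.

Choosing all $\boldsymbol P_t=\boldsymbol I$ gives $Z\equiv1$ and $\boldsymbol H=\boldsymbol Q$. Hence the same submatrix of $\boldsymbol H$ is almost surely invertible. Lemma 4 gives the claim.

(ii) Take the largest power of two with $w\le L/4$ and $w^2\le\varepsilon m$. By Lemmas 5 and 7, with the stated probability every balanced $A$ satisfies

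$$
\operatorname{rank}\boldsymbol H_{A,A^c}\ge Lw/60\ge c\min(T,l^2)^{1/2}.
$$

Lemma 4 again gives the claim.

(iii) Require in addition that $4w^2\le k$. The two times of each pair in Lemma 7 then lie in the same block or in consecutive blocks. So $\mathcal G_{\rm band}$ has at least $Lw/60$ disjoint edges across every balanced partition. In Lemma 4 this forces $\kappa\ge Lw/60\ge c\min(kl,T,l^2)^{1/2}$, which is the lower bound.

For the reflected walk, folding does not increase distances. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ all locations at most $2k$ steps apart lie within $C\sqrt{k\log T}$ of each other. Give every node one cross with a common scale of that order. Lemma 3 yields the upper bound. ∎

#### Remarks on the assumptions

**Remark 1 (The reflected walk).** The lower bound in Assumption 3 follows from the local central limit theorem, since folding can only increase transition probabilities within the grid. For the upper bound, the preimages of a coordinate value form two arithmetic progressions with spacing $2L$. The $n$-step distribution of one unfolded coordinate is unimodal with maximum $O(n^{-1/2})$, so these progressions carry mass $O(n^{-1/2}+L^{-1})$. Multiplying over the two coordinates gives the bound. Corollary 1 applies with $\boldsymbol R$ the unfolded walk and $U=0$.

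**Remark 2 (The observations).** The density condition in Assumption 2 holds, for example, if the observations are conditionally independent given the states and the track, and are normal with a common variance and distinct state means. Some condition of this kind is necessary for part (ii) of Theorem 4, because $f_1=f_2$ gives $\boldsymbol H=\boldsymbol Q$ for every track.
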